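\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{conjecture}{Conjecture}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Sad}{\mathcal{S}_{\textit{adw}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tb}{\overline{\tau}}
\DeclareMathOperator{\sr}{sr}
\DeclareMathOperator{\jsr}{jsr}
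\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The Minimal Average Dwell-Time of Switched Linear Systems:\\ An Exact Planar Formula and Sturmian Worst Cases of Positive Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the smallest average dwell-time that multiple Lyapunov norms can certify for a finite family of Hurwitz matrices, and ask whether finitely many periodic switching signals determine it. For planar systems with any number of modes, they do. We give an exact formula, consisting of a maximum cycle mean in an explicit finite graph and a scalar minimization, and we show that it is the true stability threshold when the chattering bound is arbitrary. In every dimension $n\geq3$, with $m\geq3$ modes, they fail to do so on a set of systems of positive Lebesgue measure. For these systems every periodic signal with the critical average dwell-time gives exponential decay, while a Sturmian signal with chattering bound three sustains a solution that does not decay. We also deduce that, for $n,m\geq3$, the minimal average dwell-time has no closed formula, in the sense of o-minimal structures.
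\end{abstract}

\section*{Introduction}

A switched linear system with Hurwitz modes is exponentially stable if it switches rarely enough on average. Hespanha and Morse~\cite{HM} made this quantitative. If each mode has a Lyapunov norm that decays at rate $r$, and these norms differ by a factor of at most $\mu$, then every average dwell-time above $(\ln\mu)/r$ is safe. Della Rossa and Tanwani~\cite{DT} proved that such norms exist exactly when the solutions obey a bound that is exponential in time and in the number of switches. This led them to define the \emph{minimal average dwell-time} as the value of an optimization problem over norms and a scalar parameter, and to point out that computing it is difficult. Upper bounds are available from cycle means in a graph of modes~\cite{Kara}, from sequential convex programming~\cite{LMC} and from linear programming~\cite{HT}. Lower bounds come from destabilizing periodic signals. For the planar pair studied in~\cite{DT}, the bounds reported there are $2.1$ and $5.4744$.

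Without a constraint on switching, much more is known about the role of periodic signals. In the plane, the worst trajectory switches where two vector fields are parallel, and this gives exact stability tests~\cite{PR,Bos,BBM}. (For planar bounds under a strict dwell-time, see~\cite{TA}.) Bochi and Morris~\cite{BoMo} recently proved that stability under all periodic relaxed switching laws implies exponential stability in dimension three. They also describe Morris's counterexample in dimension four. In discrete time the analogous statement is the finiteness conjecture of Lagarias and Wang~\cite{LW}, which Bousch and Mairesse~\cite{BM} disproved using Sturmian sequences; see also~\cite{HMST,JP}. Such counterexamples appear to be very rare. They have Hausdorff dimension zero in the families of Morris and Sidorov~\cite{MS}, and Maesumi~\cite{Mae} conjectured that they have measure zero in general.

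It is therefore natural to ask whether finitely many periodic signals give the minimal average dwell-time exactly, at least for almost every system. We show that the answer depends on the dimension. In the plane two periodic signals always suffice, and there is an exact formula (Theorem~\ref{thm:plane}). For the example of~\cite{DT} it gives $4.5417\ldots$. With at least three states and three modes, no finite set of periodic signals suffices on a set of systems of \emph{positive Lebesgue measure} (Theorem~\ref{thm:main}), and there is no closed formula (Corollary~\ref{cor:omin}). To our knowledge these results are new. We leave open the case of two modes in dimension $n\geq3$.

The positive measure comes from the optimization over the scalar parameter in~\cite{DT}. In our examples, as the rate $r$ runs over a certain interval, the worst signal is periodic except on a set of Hausdorff dimension zero, as in~\cite{MS}. But the \emph{optimal} rate is selected by a tangency condition, and the slope of the relevant convex function does almost all of its growth on that exceptional set. The optimal rate therefore falls in this set for most of the systems we construct. The construction uses a classical idea: repelling particles on a line arrange themselves in a Sturmian pattern, with a density that follows a devil's staircase~\cite{Hub,BB}. See~\cite{Bou} for the same geometry in ergodic optimization.

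Section~\ref{sec:class} fixes the setting, and Section~\ref{sec:cycles} reduces the problem to a convex function of one variable. Section~\ref{sec:plane} treats planar systems. Section~\ref{sec:main} contains the main result, and Section~\ref{sec:concl} closes with an open question. The facts we need on Sturmian sequences are in the Appendix.

\smallskip\noindent
\textbf{Notation:} We write $|\cdot|$ and $\|\cdot\|$ for the Euclidean norm and its operator norm, $\sr$ for the spectral radius, and $\jsr(\cM)=\lim_k\max\{\|M_k\cdots M_1\|^{1/k}: M_j\in\cM\}$ for the joint spectral radius of a compact set of matrices. For a tuple $\cA=(A_i)$ we put $\cA+rI=(A_i+rI)$.

\section{Linear Systems and the Minimal Average Dwell-Time}\label{sec:class}

Let $\cI=\{1,\dots,m\}$ and let $\cA=(A_i)_{i\in\cI}$ be a tuple of Hurwitz matrices in $\R^{n\times n}$. Let $-\lambda_*<0$ be the largest real part of their eigenvalues. We consider
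\begin{equation}\label{eq:sys}
\dot x(t)=A_{\sigma(t)}x(t),
\end{equation}
where $\sigma:[0,\infty)\to\cI$ is piecewise constant and right continuous. The transition matrix is $\Phi_\sigma(t)$. As in~\cite{DT}, $N_\sigma(s,t)$ is the number of switching instants in $[s,t)$, and $0$ counts as one of them.

\begin{defn}[Average Dwell-Time Signals]
The class $\Sad(\tau,N_0)$ consists of the signals with $N_\sigma(s,t)\leq N_0+(t-s)/\tau$ for all $t\geq s\geq0$. The union of these classes over the chattering bounds $N_0\in\N$ is $\Sad^\infty(\tau)$. System~\eqref{eq:sys} is $\mathrm{UGES}_\rho$ on a class of signals if $e^{\rho t}\|\Phi_\sigma(t)\|$ is bounded uniformly in $t\geq 0$ and in $\sigma$ from that class.
\end{defn}

A signal of period $T$ with $N$ switches per period belongs to $\Sad^\infty(\tau)$ if and only if $N\tau\leq T$. Its \emph{exponent} is $T^{-1}\ln\sr(\Phi_\sigma(T))$.

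\begin{defn}[Minimal Average Dwell-Time]
For $0\leq\rho<\lambda_*$, let $\tb=\tb(\cA,\rho)$ be the infimum of the $\tau>0$ for which there are $\alpha\geq0$ and norms $v_1,\dots,v_m$ with
\begin{equation}\label{eq:lyap}
v_i(e^{tA_i}x)\leq e^{-(\rho+\alpha)t}v_i(x),\qquad v_i(x)\leq e^{\alpha\tau}v_j(x),\qquad\forall\,i,j\in\cI,\ x\in\R^n,\ t\geq0.
\end{equation}
\end{defn}

For $\rho>0$ this is the quantity $\overline\tau_{min}(\cA,\rho)$ of~\cite[Section 4]{DT}. We also allow $\rho=0$, which corresponds to the boundary of stability. Applying~\eqref{eq:lyap} along a solution gives
\begin{equation}\label{eq:bound}
\|\Phi_\sigma(t)\|\leq M e^{\alpha\tau N_\sigma(0,t)-(\rho+\alpha)t}
\end{equation}
for all signals, with a constant $M$.

\section{Cycles and Finite Certificates: Review and First Results}\label{sec:cycles}

We use three classical facts about compact sets $\cM$ of matrices.
\begin{enumerate}[label=(J\arabic*),leftmargin=*]
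\item If $\mu>\jsr(\cM)$, there is a norm $v$ with $v(Mx)\leq\mu v(x)$ for all $M\in\cM$ and all $x$~\cite{RS}.
\item $\jsr(\cM)$ is the supremum of $\sr(M_k\cdots M_1)^{1/k}$ over all finite products from $\cM$~\cite{BW}.
\item The function $\jsr$ is continuous in the Hausdorff metric. If $\cM$ has no nontrivial common invariant subspace, there is a norm $v$ with
\begin{equation}\label{eq:bar}
\max_{M\in\cM}v(Mx)=\jsr(\cM)\,v(x),\qquad\forall\,x\in\R^n;
\end{equation}
see~\cite{Bar,Wir}.
\end{enumerate}
A \emph{Barabanov seminorm} is a seminorm satisfying~\eqref{eq:bar} and $\max_{|x|=1}v(x)=1$. Such seminorms are $1$-Lipschitz. By (J3), if $\cM^\nu\to\cM$, then any Barabanov seminorms of the $\cM^\nu$ have a subsequence converging to one of $\cM$. Taking for $\cM^\nu$ the closed $1/\nu$-neighborhood of $\cM$ shows that every $\cM$ has one.

For $r<\lambda_*$ define
\[
\cM_r=\{e^{s(A_i+rI)}: i\in\cI,\ s\geq0\}\cup\{0\},\qquad a(r)=a_\cA(r)=\ln\jsr(\cM_r)\geq0.
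\]
The set $\cM_r$ is compact and depends continuously on $(\cA,r)$. Related reductions to a joint spectral radius are used for strict dwell-time in~\cite{CGPS}.

An \emph{arc} is a pair $(i,s)\in\cI\times[0,\infty)$, and a \emph{cycle} is a list $c=((i_1,s_1),\dots,(i_N,s_N))$ of arcs. To a cycle we attach the affine function
\[
\ell_c(r)=\frac1N\Big(\ln\sr\big(e^{s_NA_{i_N}}\cdots e^{s_1A_{i_1}}\big)+r\sum_{j=1}^Ns_j\Big),
\]
whose slope is the mean duration of its arcs. By (J2), $a=\sup_c\ell_c$. Hence $a$ is convex and nondecreasing, and $a(\rho)>0$ exactly when some periodic signal has exponent greater than $-\rho$. This is the case of interest. We say that $c$ is \emph{extremal at $r$} if $\ell_c(r)=a(r)$.

\begin{prop}\label{prop:formula}
Let $0\leq\rho<\lambda_*$ and $a(\rho)>0$. Then
\begin{equation}\label{eq:formula}
\tb(\cA,\rho)=\inf_{\rho<r<\lambda_*}\frac{a(r)}{r-\rho}.
\end{equation}
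For each $\tau>\tb$ there is $\rho'>\rho$ such that~\eqref{eq:sys} is $\mathrm{UGES}_{\rho'}$ on $\Sad(\tau,N_0)$ for every $N_0$.
\end{prop}
\begin{proof}
If~\eqref{eq:lyap} holds, then $\rho+\alpha\leq\lambda_*$, and~\eqref{eq:bound} gives $a(r)\leq\alpha\tau$ whenever $r\leq\rho+\alpha$ and $r<\lambda_*$. Thus $\alpha>0$. Letting $r\uparrow\rho+\alpha$ shows that the right side of~\eqref{eq:formula} is at most $\tau$.

Conversely, let $\tau>a(r)/(r-\rho)$ and $\alpha=r-\rho$. Take $v$ from (J1) for $\cM_r$ and $\mu=e^{\alpha\tau}$. The norms $v_i(x)=\max_{s\geq0}v(e^{s(A_i+rI)}x)$ lie between $v$ and $\mu v$, and they satisfy~\eqref{eq:lyap}. The last assertion follows from~\eqref{eq:bound} with some $\tau'\in(\tb,\tau)$ in place of $\tau$, on taking $\rho'=\rho+\alpha(1-\tau'/\tau)$.
\end{proof}

Every finite set of cycles thus gives a lower bound for $\tb$. Our question is whether one of these bounds is exact.

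\begin{defn}[Finite Certificate]
Suppose $a(\rho)>0$. A finite set $\cC$ of cycles is a \emph{finite certificate} for $(\cA,\rho)$ if
\[
\tb(\cA,\rho)=\inf_{\rho<r<\lambda_*}\ \max_{c\in\cC}\ \frac{\ell_c(r)}{r-\rho}.
\]
\end{defn}

\begin{rem}
This asks less than the existence of one worst periodic signal. It allows several cycles to be mixed in any proportions, rational or not. Through the restriction $r<\lambda_*$, it also allows long rests in the slowest mode. Both possibilities appear in the next proof.
\end{rem}

\section{Planar Subsystems Case}\label{sec:plane}

Let $n=2$ and $r<\lambda_*$, and put $B_i=A_i+rI$. A \emph{switching line} is a real eigenline of a matrix $B_i^{-1}B_j$, $i<j$, that is not a multiple of $I$. There are at most $m(m-1)$ such lines. They are the lines of collinearity used for arbitrary switching in~\cite{Bos,BBM}.

Let $\cG_r$ be the directed multigraph whose vertices are the switching lines. For distinct vertices $L,L'$ and each mode $i$ with $e^{sB_i}L=L'$ for some $s>0$, draw an edge from $L$ to $L'$. Its weight is $\ln|e^{sB_i}x|$, where $s$ is the first such time and $x\in L$ is a unit vector.

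These data are elementary. Put $\hat B=B_i-\frac12(\tr B_i)I$ and $\delta^2=-\det\hat B$. Then
\begin{equation}\label{eq:exp}
e^{sB_i}=e^{s\tr B_i/2}\Big(\cosh(s\delta)I+\frac{\sinh(s\delta)}{\delta}\hat B\Big),
\end{equation}
so $s$ is given by a logarithm, a rational expression or an arctangent, according as $\delta^2$ is positive, zero or negative. In the last case $s|\delta|<\pi$.

\begin{thm}\label{thm:plane}
Let $\cA$ be an $m$-tuple of Hurwitz $2\times2$ matrices and let $0\leq\rho<\lambda_*$.
\begin{enumerate}[leftmargin=*]
\item For each $r<\lambda_*$, $a(r)$ is the maximum of $0$ and the mean weights of the simple circuits of $\cG_r$. If $a(\rho)=0$, then $\tb=0$. Otherwise $\tb$ is given by~\eqref{eq:formula}.
\item If $a(\rho)>0$, there is a finite certificate made of at most two cycles, each with at most $m(m-1)$ arcs.
\item If $\tau>\tb$, the system is $\mathrm{UGES}_\rho$ on $\Sad(\tau,N_0)$ for every $N_0$. If $0<\tau<\tb$, some periodic signal in $\Sad^\infty(\tau)$ has exponent greater than $-\rho$.
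\end{enumerate}
\end{thm}
\begin{proof}
\emph{Item 1.} Let $\kappa$ be the stated maximum. A circuit of total weight $W$ gives a product with an eigenvalue of modulus $e^W$, so $a(r)\geq\kappa$.

For the reverse inequality, fix $k$. Maximize $p^\top M_j\cdots M_1x$ over unit vectors $p,x$, over $j\leq k$ and over $M_l\in\cM_r$, and choose a maximizer with $j$ least. Then $M_l=e^{s_lB_{i_l}}$ with $s_l>0$. Consecutive matrices $B_{i_l},B_{i_{l+1}}$ are not proportional. Indeed, both are Hurwitz, so the ratio would be positive and the two factors would merge. For $1\leq l<j$ put $x_l=M_l\cdots M_1x$ and $p_l^\top=p^\top M_j\cdots M_{l+1}$. Differentiation in $s_l$ and $s_{l+1}$ gives
\begin{equation}\label{eq:stat}
p_l^\top B_{i_l}x_l=p_l^\top B_{i_{l+1}}x_l=0.
\end{equation}
Since $p_l\neq0$ and $n=2$, the vectors $B_{i_l}x_l$ and $B_{i_{l+1}}x_l$ are parallel. So $x_l$ lies on a switching line.

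A matrix $e^{sB_i}$, $s>0$, that maps a line to itself contracts it. Hence each of $M_2,\dots,M_{j-1}$ either contracts the current switching line, or follows an edge of $\cG_r$ with logarithmic gain at most the weight of that edge. The resulting walk splits into simple circuits and a path of bounded length. The factors $M_1$ and $M_j$ are bounded. Thus all products of $k$ elements of $\cM_r$ have norm at most $Ce^{k\kappa}$, with $C$ independent of $k$, and $a(r)=\kappa$.

If $a(\rho)=0$, the products from $\cM_\rho$ are therefore bounded. The supremum of $|Mx|$ over these products is a common norm satisfying~\eqref{eq:lyap} with $\alpha=0$, so $\tb=0$. Otherwise Proposition~\ref{prop:formula} applies.

\emph{Item 2.} Call a cycle short if it has at most $m(m-1)$ arcs. By Item 1, a short cycle is extremal at each $r\in[\rho,\lambda_*)$. Let $r$ tend to $r^*\in(\rho,\lambda_*)$ from one side. The slopes of these cycles tend to the one-sided derivative of $a$. Their durations are thus bounded, and a subsequence converges. So the left and right tangent lines of $a$ at $r^*$ are $\ell_{c_-}$ and $\ell_{c_+}$ for some short cycles $c_\pm$. Call their slopes $t_\pm$.

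If the infimum in~\eqref{eq:formula} is attained at $r^*$, the line $\tb(r-\rho)$ supports $a$ at $r^*$. Then $t_-\leq\tb\leq t_+$, and $\max(\ell_{c_-},\ell_{c_+})$ lies above this line. So $\{c_-,c_+\}$ is a certificate.

If it is not attained, the convex function $a(r)-\tb(r-\rho)$ is positive and tends to $0$ as $r\uparrow\lambda_*$. It is then nonincreasing, so the slopes of $a$ are at most $\tb$. The same compactness argument at $r^*=\lambda_*$ gives a short cycle $c_-$ with slope $t_-\leq\tb$ and $\ell_{c_-}(r^*)=\tb(r^*-\rho)$. So $\{c_-\}$ is a certificate.

\emph{Item 3.} The first assertion follows from~\eqref{eq:bound}. For the second, we have $a(\rho)>0$. All products below are taken from $\cM_\rho$.

These products span $\R^{2\times2}$. Otherwise Burnside's theorem would make them simultaneously triangular over $\mathbb C$, and (J2) would give $a(\rho)=0$. Choose a basis $K_1,\dots,K_4$ of products. By compactness there is $\delta>0$ such that, for all matrices $X,Y$,
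\begin{equation}\label{eq:connect}
\max_j\|XK_jY\|\geq\delta\|X\|\|Y\|,\qquad\max_j|\tr(K_jX)|\geq\delta\|X\|.
\end{equation}
This way of joining products is standard; compare~\cite{Feng}.

Note that $\ell_{c_\pm}(\rho)=(\tb-t_\pm)(r^*-\rho)$. For each large $k$, this yields two products with $k+O(1)$ arcs in all, total duration $k\tb+O(1)$, and spectral radii whose product is bounded away from zero. In the first case of Item 2, take powers of $c_-$ and $c_+$ in the proportions that average $t_-,t_+$ to $\tb$. In the second case, take a power of $c_-$ with $k+O(1)$ arcs, and one arc of length $k(\tb-t_-)$ in the slowest mode.

As a third product take $\lfloor\eta k\rfloor$ repetitions of a cycle $c_0$ with $\ell_{c_0}(\rho)>0$, where $\eta>0$. Join the three products and close them up using~\eqref{eq:connect}. The resulting cycle has $(1+O(\eta))k+O(1)$ arcs and duration at least $k\tb-O(1)$, and its spectral radius tends to infinity with $k$. For small $\eta$ and large $k$, it defines the required periodic signal.
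\end{proof}

\begin{rem}[Closed formula]\label{rem:omin}
The value $a(r)$ can be found by Karp's algorithm~\cite{Karp}, and the quotient in~\eqref{eq:formula} is quasiconvex. By~\eqref{eq:exp}, only real exponentials and trigonometric functions on $[0,\pi]$ are involved. So for $n=2$ and each $m$, the function $\tb(\cA,\rho)$ is definable in the o-minimal structure $\R_{\mathrm{an},\exp}$ of~\cite{DMM}.
\end{rem}

\begin{example}
Consider the pair from~\cite[Example 1]{DT},
\[
A_1=\begin{bmatrix}-0.1&1\\-2&-0.1\end{bmatrix},\qquad A_2=\begin{bmatrix}-0.03&1\\-1&-0.03\end{bmatrix},\qquad\lambda_*=0.03.
\]
The matrix $A_2+\lambda_*I$ generates rotations. With $\varphi=\sqrt2s$,
\[
\ln\|e^{s(A_1+\lambda_*I)}\|=\operatorname{arsinh}\big(|\sin\varphi|/\sqrt8\big)-0.07\,\varphi/\sqrt2 .
\]
This is largest at $\varphi=\arccos(0.21/\sqrt{2.0049})$, where it equals $\eta=0.27250\ldots$. Merging consecutive arcs of the same mode shows that $a(r)\leq\eta/2$ for all $r<\lambda_*$. Now follow the best arc of mode $1$ by the arc of mode $2$, of length less than $\pi$, that returns its most expanded line to the initial position. This cycle has $\ell_c(\lambda_*)=\eta/2$ and slope less than $2.1<\eta/0.06$. Hence
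\[
\tb(\cA,\rho)=\frac{\eta}{0.06-2\rho},\qquad\tb(\cA,0)=4.5417\ldots
\]
\end{example}

\section{Sturmian Worst Cases in Dimension Three and Higher}\label{sec:main}

For $\gamma\in[0,1]$ and $\xi\in\R$, define $w^{\gamma,\xi}\in\{0,1\}^\Z$ by $w^{\gamma,\xi}_k=\lfloor(k+1)\gamma+\xi\rfloor-\lfloor k\gamma+\xi\rfloor$. The frequency of ones is $\gamma$. The sequence is called \emph{Sturmian} when $\gamma$ is irrational. Our main result is the following.

\begin{thm}\label{thm:main}
Let $n\geq3$, $m\geq3$ and $\rho\geq0$. There is a set of positive Lebesgue measure of Hurwitz tuples $\cA\in(\R^{n\times n})^m$, with $\rho<\lambda_*$ and $a(\rho)>0$, that have the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item There is no finite certificate for $(\cA,\rho)$.
\item Every periodic signal in $\Sad^\infty(\tb)$ has exponent strictly less than $-\rho$.
\item Some signal in $\Sad(\tb,3)$ has a solution for which $e^{\rho t}|x(t)|$ stays between two positive constants. Its successive modes are $1,\,2+w_1,\,1,\,2+w_2,\dots$, with $w$ Sturmian.
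\end{enumerate}
The set can be chosen to consist of tuples of Metzler matrices.
\end{thm}

For $\rho=0$, Proposition~\ref{prop:formula} and (iii) show that $\tb$ is the exact stability threshold of these systems, for every chattering bound $N_0\geq3$.

The examples lie near an explicit tuple. Write $x=(y,z)\in\R^2\times\R^{n-2}$, and let $e_1$ be the first basis vector of $\R^{n-2}$. Put
\[
U=\begin{bmatrix}-2&5\\0&-2\end{bmatrix},\qquad D=-\diag(5,10,\dots,10),\qquad E(y,z)=\big(-z_1,\,-z_1,\,(y_1+y_2)e_1\big).
\]
The \emph{base tuple} is
\[
\bar B_1=\diag(U,D),\qquad\bar B_2=\diag(U^\top,D),\qquad\bar B_3=\tfrac12\bar B_2,\qquad\bar B_i=-I\quad(i\geq4).
\]
For $\eps>0$ let $J=[-\eps,\eps]$, and define the nonempty open set
\[
\cO_\eps=\big\{\cB:\ \|B_i-\bar B_i\|<2\eps\ \text{ for }i\neq3,\quad\|2B_3-B_2-\eps E\|<\eps^2\big\}.
\]
Mode $3$ does nearly what mode $2$ does, at half the speed. Because of the coupling $E$, each use of mode $3$ raises $z_1$, and this makes later uses of mode $3$ less destabilizing. The worst signal therefore spreads them as evenly as possible.

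Throughout, $O(\cdot)$ and $o(\cdot)$ refer to $\eps\to0$. They are uniform in $\cB\in\cO_\eps$, in $r\in J$ and in all other choices, with $n$ and $m$ fixed. We will obtain Theorem~\ref{thm:main} from a more precise statement.

\begin{thm}\label{thm:stair}
Let $n,m\geq3$, let $\eps$ be small enough and let $\cB\in\cO_\eps$. Let $J_0$ be the set of $r\in J$ at which no cycle of $\cB$ is extremal.
\begin{enumerate}[leftmargin=*]
\item The restriction of $a_\cB$ to $J$ is $C^1$, and $J_0$ has Hausdorff dimension zero.
\item For all $h\in[0.21,0.3]$ outside a set of measure $O(\eps)$, and all $\rho\geq0$, the tuple $\cA=\cB-(h+\rho)I$ has $\rho<\lambda_*$, $a_\cA(\rho)>0$ and properties (i)--(iii). For this tuple, the infimum in~\eqref{eq:formula} is attained at a point of $J_0+h+\rho$.
\end{enumerate}
\end{thm}

\subsection{Localization of extremal orbits}

Until the end of the section, $a$ without a subscript and $\cM_r$ refer to $\cB$, and $\mu=e^{a(r)}$. We have
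\[
\det(Uy,U^\top y)=-5(2y_1-y_2)(y_1-2y_2).
\]
So at $r=0$ the planar part of the base tuple has two switching lines, spanned by $(1,2)$ and $(2,1)$, apart from those due to the modes $-I$, which do not affect the joint spectral radius. Along $U$ the ratio $y_1/y_2$ increases at speed $5$, and $e^{0.3U}(1,2)=2e^{-3/5}(2,1)$. The same holds for $U^\top$ with the coordinates exchanged. By Theorem~\ref{thm:plane}, applied to the first three modes, the planar part has joint spectral radius
\[
\bar\mu=2e^{-3/5}=1.0976\ldots,\qquad\bar a:=\ln\bar\mu=0.0931\ldots
\]
The $z$-part has joint spectral radius $1$. Hence $\mu=\bar\mu+o(1)$.

Let $v$ be a Barabanov seminorm of $\cM_r$. A \emph{$v$-extremal orbit} is a sequence $(i_k,s_k,x_k)_{k\in\Z}$ with
\[
x_k=\mu^{-1}e^{s_k(B_{i_k}+rI)}x_{k-1},\qquad v(x_k)=1,\qquad\sup_k|x_k|<\infty .
\]

\begin{lemma}\label{lem:loc}
The following statements hold for small $\eps$.
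\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $v(0,z)\leq o(1)|z|$ and $|y|\leq O(1)\,v(y,0)$.
\item Extremal orbits exist, and along them $x_k$ and $s_k$ are $O(1)$. The periodic repetition of any cycle extremal at $r$ is the sequence of arcs of an extremal orbit.
\item Along an extremal orbit, mode $1$ alternates with modes from $\{2,3\}$. Up to errors $o(1)$, the arcs of mode $1$ start on $\R(1,2,0)$ and last $0.3$. Those of modes $2$ and $3$ start on $\R(2,1,0)$ and last $0.3$ and $0.6$, respectively.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Any limit $\bar v$ of the seminorms as $\eps\to0$ is a Barabanov seminorm of the base tuple. Iterating~\eqref{eq:bar} gives $\bar\mu^k\bar v(0,z)\leq|z|$, so $\bar v(0,z)=0$. The kernel of $\bar v$ is a proper invariant subspace, and $U,U^\top$ have no common eigenvector. So $\bar v$ is a norm on the plane $z=0$. Compactness gives (a).

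(b) The matrices $e^{s(B_i+rI)}$ and $e^{s\bar B_i}$ differ by $o(1)$, uniformly in $s\geq0$. By (a), $|y|\leq O(1)v(x)+o(1)|z|$. So if $x'=\mu^{-1}Mx$ with $M\in\cM_r$, then
\begin{equation}\label{eq:zcontr}
|z'|\leq0.95\,|z|+o(1)\,v(x),\qquad v(x')\leq v(x).
\end{equation}
By~\eqref{eq:bar} there is a forward sequence with $v(x_k)=1$, and by~\eqref{eq:zcontr} it is bounded. Its durations are bounded because $|x_k|\geq1$ and the modes are uniformly Hurwitz. A limit of its shifts is an extremal orbit. On any extremal orbit,~\eqref{eq:zcontr} gives $z_k=o(1)$, and hence the uniform bounds.

For an extremal cycle, the product of the factors $\mu^{-1}e^{s_j(B_{i_j}+rI)}$ has an eigenvalue of modulus one. A nonzero vector in the corresponding real line or plane generates a bounded, recurrent, two-sided sequence $(x_k)$. The nonincreasing sequence $v(x_k)$ is then constant. The constant is not zero, since otherwise~\eqref{eq:zcontr} and (a) would give $x_k=0$. Rescaling yields an extremal orbit.

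(c) By compactness and shift invariance, it suffices to prove the statement without errors for a $\bar v$-extremal orbit of the base tuple in the plane $z=0$. Write $M_k=e^{s_k\bar B_{i_k}}$. Since $\bar v(M_kx_{k-1})=\bar\mu>1$, we have $s_k>0$ and $i_k\leq3$. Since $\bar v(M_{k+1}M_kx_{k-1})=\bar\mu^2>\bar\mu$, two consecutive factors cannot be merged into one. This proves the alternation.

Let $p$ be a supporting functional of $\bar v$ at $x_{k+1}$. Then $p^\top M_{k+1}M_kx_{k-1}$ is maximal as a function of the two durations. As in~\eqref{eq:stat}, the vectors $Uy_k$ and $U^\top y_k$ are parallel. So every arc starts and ends on the two lines above. The monotonicity of $y_1/y_2$ determines its direction and its duration.
\end{proof}

\subsection{Laps and their first-order conditions}

We cut each extremal orbit where its arcs of mode $1$ cross the hyperplane $y_1=y_2$. The pieces are called \emph{laps}. Let $(z,s,P,W)$, with $s=(s',s'')$, be near the \emph{base point} $(0,(0.2,0.3),\bar B_1,\bar B_2)$. By transversality, the relation
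\[
e^{s'''P}e^{s''W}e^{s'P}(1,1,z)=e^G\,(1,1,F)
\]
defines smooth functions $s'''$, $G$ and $F$ of $(z,s,P,W)$, with $s'''$ near $0.1$. A lap of \emph{type} $w\in\{0,1\}$ uses mode $2+w$. It corresponds to $P=B_1+rI$ and $W=W_w$, where
\begin{equation}\label{eq:W}
W_0=B_2+rI,\qquad W_1=2(B_3+rI),\qquad W_1-W_0=\eps E+rI+O(\eps^2).
\end{equation}
Its duration is $T=s'+(1+w)s''+s'''$. A superscript $w$ on a function will denote this choice of $P$ and $W$, and subscripts $z,s,q,W$ will denote derivatives. For fixed $(z,s)$, the map $F^w$ does not depend on $r$, and $\partial_rG^w=T$.

For $P=\bar B_1$ and $W=\bar B_2$, put $\xi_1=1+5s'$ and $\xi_2=1/\xi_1+5s''$. A direct computation gives
\begin{equation}\label{eq:baselap}
G=\psi(\xi_1)+\psi(\xi_2),\qquad\psi(\xi)=\ln\xi-\tfrac25\big(\xi-\xi^{-1}\big),\qquad F=e^{-G}e^{(s'+s''+s''')D}z.
\end{equation}
At the base point $\xi_1=\xi_2=2$, and $\psi(2)=\bar a$, $\psi'(2)=0$, $\psi''(2)=-3/20$. Moreover,
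\[
\Theta:=F_z=\diag(\theta,e^{-3}\theta,\dots,e^{-3}\theta),\qquad\theta=\tfrac14e^{-9/5}<\tfrac1{20}.
\]
Introduce a costate $q\in\R^{n-2}$, equal to $0$ at the base point, and set $H=G+q\cdot F$. At the base point $H_s=0$ and $H_{ss}$ is invertible. So near it, $H_s=0$ has a unique smooth solution $s=\hat s(z,q,P,W)$. Let $Z$ and $Q$ be the functions $F$ and $H_z$ evaluated at $s=\hat s$.

\begin{lemma}\label{lem:der}
There are constants $b_1,b_2>0$ such that, at the base point,
\begin{gather*}
Z_z=Q_q=\Theta,\qquad Z_q=Q_z=0,\qquad Z_W[E]=b_1e_1,\qquad Q_W[E]=-b_2e_1,\\
Z_W[I]=Q_W[I]=0,\qquad G_W[E]=0,\qquad G_W[I]=0.3 .
\end{gather*}
\end{lemma}
\begin{proof}
By~\eqref{eq:baselap}, $F_s$, $H_{zs}$ and $H_{zz}$ vanish at the base point. This gives the derivatives in $z$ and $q$, and also $Z_W=F_W$ and $Q_W=G_{zW}$. Adding $uI$ to $W$ leaves $F$ unchanged and adds $us''$ to $G$.

Adding $uE$ to $W$ changes the equations on the middle arc into
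\[
\dot y=U^\top y-uz_1(1,1),\qquad\dot z=Dz+u(y_1+y_2)e_1 .
\]
Along the base lap $y$ has positive entries. So $F_W[E]$ is a positive multiple of $e_1$. The matrices $e^{tU^\top}$ are nonnegative. So the $u$-derivative, at $u=0$, of $y$ at the end of the middle arc is the initial value of $z_1$ times a vector with negative entries. In terms of this $y$ we have $G=\ln y_2-\frac25(1-y_1/y_2)$. Its gradient at $y_1/y_2=1/2$ is $(2,4)/(5y_2)$, which has positive entries. Thus $G_W[E]=-b_2z_1$ as a function of the initial $z$, with $b_2>0$.
\end{proof}

For a sequence of types $w\in\{0,1\}^\Z$, consider the equations
\begin{equation}\label{eq:cross}
z_k=Z^{w_k}(z_{k-1},q_k),\qquad q_{k-1}=Q^{w_k}(z_{k-1},q_k),\qquad k\in\Z .
\end{equation}
From now on $k$ counts laps. A solution describes a trajectory of $\cB+rI$ whose $k$th lap goes from $\R(1,1,z_{k-1})$ to $\R(1,1,z_k)$, with $s_k=\hat s^{w_k}(z_{k-1},q_k)$.

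\begin{lemma}\label{lem:fix}
There is $\delta>0$ such that, for small $\eps$ and every $w$, the system~\eqref{eq:cross} has exactly one solution with all $|z_k|,|q_k|\leq\delta$. It is $O(\eps)$, and it is $C^1$ in $(\cB,r)$ with derivatives $O(1)$. Let $g_r(w)$ and $T_r(w)$ be the values of $G$ and $T$ on its lap $k=0$. Then
\begin{equation}\label{eq:gT}
g_r(w)=2\bar a+O(\eps),\qquad T_r(w)=0.6+0.3\,w_0+O(\eps).
\end{equation}
Both functions change by $O(\eps10^{-d})$ if $w$ is changed only at indices $|k|>d$.
\end{lemma}
\begin{proof}
With $\eta_k=(z_{k-1},q_k)$, the equations read $\eta_k=\big(Z^{w_{k-1}}(\eta_{k-1}),\,Q^{w_{k+1}}(\eta_{k+1})\big)$. Use the norm $\sup_k\max(|z_k|,|q_k|)$. By Lemma~\ref{lem:der}, the right side has Lipschitz constant at most $1/10$ on a ball of fixed radius $\delta$. It sends $0$ to a point of norm $O(\eps)$. The contraction principle with parameters gives all but the last assertion. For that one, the difference of the two solutions satisfies $|\Delta\eta_k|\leq\frac1{10}\max_\pm|\Delta\eta_{k\pm1}|$ for $|k|<d$. Hence $\Delta\eta_0=O(\eps10^{-d})$.
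\end{proof}

To connect these solutions with extremal orbits, put
\[
\phi(z)=\max_{t\geq0}v\big(e^{tP}(1,1,z)\big),\qquad P=B_1+rI .
\]
This function is convex. By Lemma~\ref{lem:loc}(a) and~\eqref{eq:bar}, it is uniformly bounded away from zero near $z=0$ and has Lipschitz constant $o(1)$. Two applications of~\eqref{eq:bar} give
\begin{equation}\label{eq:sub}
e^{G^w(z,s)}\phi(F^w(z,s))=\max_{t\geq0}v\big(e^{(t+s''')P}e^{s''W_w}e^{s'P}(1,1,z)\big)\leq\mu^2\phi(z).
\end{equation}
Equality holds on the laps of an extremal orbit. Indeed, if $x$ starts one of its arcs of mode $1$ and $t'$ is at most the duration of that arc, then $\max_{t\geq0}v(e^{(t+t')P}x)=\mu v(x)$.

We call $q$ a \emph{support at $z$} if $\phi(z')\geq\phi(z)(1+q\cdot(z'-z))$ for all $z'$. Supports exist by convexity, and they are $o(1)$ for $z$ near $0$.

\begin{lemma}\label{lem:costate}
Let $w$ be the sequence of types of an extremal orbit. Then the laps of the orbit are those of the solution in Lemma~\ref{lem:fix}, and each $q_k$ is a support at $z_k$.
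\end{lemma}
\begin{proof}
Let $z_k,s_k$ be the data of the laps, and let $q_k$ be any support at $z_k$. By~\eqref{eq:sub},
\[
\mu^{-2}\phi(z_k)\,e^{G^{w_k}(z,s)}\big(1+q_k\cdot(F^{w_k}(z,s)-z_k)\big)\leq\phi(z),
\]
with equality at $(z_{k-1},s_k)$. The $s$-derivative of the left side vanishes there, which says that $H_s=0$. Its $z$-derivative is $\phi(z_{k-1})H_z$, and this must be a subgradient of the convex function $\phi$. So $q_{k-1}:=H_z$ is a support at $z_{k-1}$.

Start this recursion at $k=K$, let $K\to\infty$ and pass to a diagonal subsequence. We obtain supports $q_k$ for all $k\in\Z$. By Lemma~\ref{lem:loc}(c), all the data are within $o(1)$ of the base point. Hence $s_k=\hat s^{w_k}(z_{k-1},q_k)$, the equations~\eqref{eq:cross} hold, and the uniqueness in Lemma~\ref{lem:fix} applies.
\end{proof}

\subsection{Extremal sequences of types are balanced}

Let $X_v\subset\{0,1\}^\Z$ be the set of sequences of types of the $v$-extremal orbits. By Lemma~\ref{lem:loc} it is nonempty, closed and shift invariant. The next lemma is the central step. Its point is that one choice of $\eps$ works for words of every length.

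\begin{lemma}\label{lem:bal}
For small $\eps$, there is no finite word $u$, empty or not, such that both $0u0$ and $1u1$ occur in elements of $X_v$.
\end{lemma}
\begin{proof}
Otherwise there are $w,w'\in X_v$ and $K\geq1$ such that $\Delta w=w'-w$ equals $1$ at $k=0$ and $k=K$, and vanishes in between. For the two solutions of~\eqref{eq:cross} put
\[
\zeta_k=\frac{z'_k-z_k}{\eps b_1},\qquad\pi_k=-\frac{q'_k-q_k}{\eps b_2}.
\]
All arguments of $Z$ and $Q$ are within $O(\eps)$ of the base point. So Lemma~\ref{lem:der},~\eqref{eq:W} and the mean value theorem give
\begin{equation}\label{eq:lin}
|\zeta_k-\Theta\zeta_{k-1}-\Delta w_ke_1|+|\pi_{k-1}-\Theta\pi_k-\Delta w_ke_1|\leq O(\eps)\big(|\zeta_{k-1}|+|\pi_k|+|\Delta w_k|\big).
\end{equation}
Taking suprema and using $\theta<1/20$, we find $|\zeta_k|,|\pi_k|\leq1.1$ for all $k$. It follows that
\[
|\zeta_0-e_1|\leq0.1,\qquad|\pi_{K-1}-e_1|\leq0.1 .
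\]
Both vectors lie in the cone $\Gamma=\{p\in\R^{n-2}: p_1>0,\ |p-p_1e_1|\leq p_1/2\}$. This cone has two properties. First, if $p\in\Gamma$ and $|p'-\Theta p|\leq O(\eps)|p|$, then $p'\in\Gamma$. Second, $p\cdot p'\geq\frac35|p||p'|$ for $p,p'\in\Gamma$.

Let $j$ be the least index in $[0,K-1]$ with $|\zeta_j|\leq2|\pi_j|$. It exists, since $K-1$ has this property. We claim that $\zeta_j$ and $\pi_j$ both lie in $\Gamma$.

For $0<k\leq j$ we have $|\pi_{k-1}|<|\zeta_{k-1}|/2$. Since $\Theta$ is a fixed invertible matrix,~\eqref{eq:lin} gives $|\pi_k|\leq O(1)|\zeta_{k-1}|$. Therefore $|\zeta_k-\Theta\zeta_{k-1}|\leq O(\eps)|\zeta_{k-1}|$. Induction from $\zeta_0$ gives $\zeta_j\in\Gamma$.

Now let $j<k\leq K-1$, and suppose $|\zeta_{k-1}|\leq2|\pi_{k-1}|$. Then~\eqref{eq:lin} gives $|\pi_{k-1}|\leq|\pi_k|/2$. Hence $|\zeta_{k-1}|\leq|\pi_k|$, and then $|\zeta_k|\leq2|\pi_k|$. By induction these inequalities hold for all such $k$. Therefore $|\pi_{k-1}-\Theta\pi_k|\leq O(\eps)|\pi_k|$. Backward induction from $\pi_{K-1}$ gives $\pi_j\in\Gamma$.

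The claim is proved, and it implies
\begin{equation}\label{eq:pos}
\pi_j\cdot\zeta_j\geq\tfrac3{10}|\zeta_j|^2>0 .
\end{equation}
On the other hand, $q_j$ and $q'_j$ are supports at $z_j$ and $z'_j$. With $\Delta z=z'_j-z_j$, the two support inequalities multiply to $(1+q_j\cdot\Delta z)(1-q'_j\cdot\Delta z)\leq1$. That is,
\[
-(q'_j-q_j)\cdot\Delta z\leq(q_j\cdot\Delta z)(q'_j\cdot\Delta z)\leq O(\eps^2)|\Delta z|^2 .
\]
So $\pi_j\cdot\zeta_j\leq O(\eps^2)|\zeta_j|^2$, which contradicts~\eqref{eq:pos}.
\end{proof}

By Proposition~\ref{prop:words} in the Appendix, there is $\gamma\in[0,1]$ such that $X_v$ contains every $w^{\gamma,\xi}$ and
\begin{equation}\label{eq:balanced}
|w_{k+1}+\dots+w_{k+K}-K\gamma|\leq1,\qquad\forall\,w\in X_v,\ k\in\Z,\ K\geq1 .
\end{equation}

\begin{lemma}\label{lem:gamma}
The number $\gamma=\gamma(r)$ does not depend on $v$, and it is continuous in $(\cB,r)$. We have $\gamma(-\eps)=0$ and $\gamma(\eps)=1$. Moreover, $J_0=\{r\in J:\gamma(r)\notin\mathbb Q\}$.
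\end{lemma}
\begin{proof}
Let $v'$ be another Barabanov seminorm. Along a $v'$-extremal orbit, $v$ is nonincreasing, and it is bounded away from zero by Lemma~\ref{lem:loc}. A limit of forward shifts of this orbit is thus a multiple of a $v$-extremal orbit. So $X_v\cap X_{v'}\neq\emptyset$, and the two values of $\gamma$ agree.

If $(\cB^\nu,r^\nu)\to(\cB,r)$, pass to a subsequence along which the seminorms, chosen extremal orbits and the numbers $\gamma^\nu$ converge. The limit orbit is extremal, and it satisfies~\eqref{eq:balanced} with $\lim\gamma^\nu$. This proves continuity.

On a lap of an extremal orbit, Lemma~\ref{lem:der} and~\eqref{eq:W} give $G^1-G^0=0.3\,r+o(\eps)$ and $F^1-F^0=O(\eps)$. Hence $\ln\phi(F^1)-\ln\phi(F^0)=o(\eps)$. If $r=\eps$, equality in~\eqref{eq:sub} for type $0$ would therefore violate~\eqref{eq:sub} for type $1$. So $\gamma(\eps)=1$, and likewise $\gamma(-\eps)=0$.

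If a cycle is extremal at $r$, then $X_v$ contains a periodic sequence by Lemma~\ref{lem:loc}(b), and $\gamma(r)$ is rational. Conversely, if $\gamma(r)$ is rational, then $w^{\gamma(r),0}\in X_v$ is periodic. By uniqueness, so is its solution of~\eqref{eq:cross}. Equality in~\eqref{eq:sub} shows that one period is an extremal cycle.
\end{proof}

\subsection{Proofs of the main results}

For a continuous function $f$ on $\{0,1\}^\Z$ put $\langle f\rangle_\gamma=\int_0^1f(w^{\gamma,\xi})\,d\xi$. This average is shift invariant, since the shift replaces $\xi$ by $\xi+\gamma$. Each lap accounts for two arcs, so the mean gain and the mean duration per arc are
\[
\beta(\gamma,r)=\tfrac12\langle g_r\rangle_\gamma,\qquad\tau(\gamma,r)=\tfrac12\langle T_r\rangle_\gamma .
\]
By Lemma~\ref{lem:fix}, each of $g_r-2\bar a$ and $T_r-0.6-0.3\,w_0$ is a series $\sum_{d\geq0}f_d$, where $f_d$ depends only on $w_{-d},\dots,w_d$ and is $O(\eps10^{-d})$. To see this, set the symbols outside $[-d,d]$ to zero and take successive differences in $d$. Applying Lemma~\ref{lem:avg} of the Appendix to each term gives
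\begin{equation}\label{eq:tau}
\tau(\gamma,r)=0.3+0.15\,\gamma+O(\eps),\qquad\tau(\gamma',r)-\tau(\gamma,r)=(0.15+O(\eps))(\gamma'-\gamma).
\end{equation}
It also shows that, over any $K$ consecutive laps of the solution for $w^{\gamma,\xi}$,
\begin{equation}\label{eq:disc}
\Big|\sum T-2K\tau(\gamma,r)\Big|\leq0.3+O(\eps),\qquad\Big|\sum G-2K\beta(\gamma,r)\Big|\leq O(\eps).
\end{equation}
By Lemma~\ref{lem:fix}, $\tau(\gamma,r)$ is Lipschitz in $(\cB,r)$, with a constant $O(1)$ independent of $\gamma$.

\begin{proof}[Proof of Theorem~\ref{thm:stair}]
\emph{Step 1: $a$ is $C^1$ on $J$.} A run of $K$ laps uses $2K+1$ arcs. Replacing $r$ by $r'$, with the durations fixed, adds $(r'-r)\sum T$ to its logarithmic gain. So~\eqref{eq:disc} gives
\begin{equation}\label{eq:support}
a(r')\geq\beta(\gamma,r)+(r'-r)\,\tau(\gamma,r),\qquad\forall\,r'<\lambda_*(\cB),\ \gamma\in[0,1].
\end{equation}
Equality in~\eqref{eq:sub} gives $a(r)=\beta(\gamma(r),r)$. Hence $\tau(\gamma(r),r)$ is a subgradient of $a$ at $r$. It is continuous in $(\cB,r)$. So the restriction of $a$ to $J$ is $C^1$, with
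\begin{equation}\label{eq:deriv}
a'(r)=\tau(\gamma(r),r).
\end{equation}

\emph{Step 2: $J_0$ has dimension zero.} Differentiate $g_r=H(z_{-1},s_0,q_0)-q_0\cdot z_0$ in $r$, and use~\eqref{eq:cross} and $H_s=0$. This gives
\[
\partial_rg_r=T_r+q_{-1}\cdot\partial_rz_{-1}-q_0\cdot\partial_rz_0 .
\]
The last two terms cancel on averaging, so $\partial_r\beta(\gamma,r)=\tau(\gamma,r)$.

Fix $d\geq1$. Let $\gamma_-<\gamma_+$ be consecutive fractions in $[0,1]$ with denominators at most $2d+1$. By Lemma~\ref{lem:avg}, on $[\gamma_-,\gamma_+]$ the function $\beta(\cdot,r)$ is an affine function plus a function with Lipschitz constant $\delta_d=O(d^210^{-d})$. By~\eqref{eq:support}, $\gamma(r)$ maximizes $\beta(\cdot,r)$. If $\gamma(r)\in(\gamma_-,\gamma_+)$, the affine part therefore has slope at most $\delta_d$ in absolute value, and
\[
|\beta(\gamma_+,r)-\beta(\gamma_-,r)|\leq2\delta_d(\gamma_+-\gamma_-).
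\]
By~\eqref{eq:tau}, the $r$-derivative of $\beta(\gamma_+,r)-\beta(\gamma_-,r)$ is at least $(\gamma_+-\gamma_-)/10$ throughout $J$. So $\{r:\gamma(r)\in(\gamma_-,\gamma_+)\}$ has diameter at most $40\delta_d$. For every $d$, the set $J_0$ is covered by $O(d^2)$ such sets. This proves Item 1.

\emph{Step 3: most tangent lines touch at $J_0$.} The tangent line of $a$ at $r\in J$ vanishes at $-\hat h(r)$, where
\[
\hat h(r)=\frac{a(r)}{a'(r)}-r .
\]
This function is continuous in $(\cB,r)$. By Lemma~\ref{lem:gamma},~\eqref{eq:tau} and~\eqref{eq:deriv},
\[
\hat h(-\eps)=\frac{\bar a}{0.3}+O(\eps)>0.3,\qquad\hat h(\eps)=\frac{\bar a}{0.45}+O(\eps)<0.21 .
\]
So $\hat h(J)\supset[0.21,0.3]$, although $J$ has length only $2\eps$.

For a rational $\gamma_0$, consider the closed set $\{r\in J:\gamma(r)=\gamma_0\}$. On it $a'(r)=\tau(\gamma_0,r)$, so $\hat h$ is Lipschitz there, with a constant $O(1)$ independent of $\gamma_0$. These sets are disjoint, and their union is $J\setminus J_0$. Summing over $\gamma_0$, we find that $\hat h(J\setminus J_0)$ has measure $O(\eps)$. This is the exceptional set in Item 2. Every other $h\in[0.21,0.3]$ equals $\hat h(r)$ for some $r\in J_0$.

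\emph{Step 4: properties (i)--(iii).} Fix such $h$ and $r$. Put $\cA=\cB-(h+\rho)I$ and $r^*=r+h+\rho$. Then $\rho<r^*<\lambda_*(\cA)$ and $a_\cA(r')=a(r'-h-\rho)$. The cycle $((1,0.3),(2,0.3))$ gives
\[
a_\cA(\rho)=a(-h)\geq\bar a-0.3\,h-o(1)>0 .
\]
By the choice of $h$, the tangent line of $a_\cA$ at $r^*$ is $r'\mapsto a'(r)(r'-\rho)$. So the infimum in~\eqref{eq:formula} is attained at $r^*$, and $\tb=\tau(\gamma(r),r)$. Since $r\in J_0$, every cycle $c$ of $\cA$ satisfies
\begin{equation}\label{eq:strict}
\ell_c(r^*)<a_\cA(r^*)=\tb\,(r^*-\rho).
\end{equation}
This proves (i).

A constant signal has exponent at most $-\lambda_*(\cA)<-\rho$. Consider a nonconstant periodic signal in $\Sad^\infty(\tb)$, with period $T$, with $N$ switches per period and with exponent $\chi$. By~\eqref{eq:strict},
\[
T(\chi+r^*)<N\tb(r^*-\rho)\leq T(r^*-\rho).
\]
So $\chi<-\rho$, which proves (ii).

For (iii), take the trajectory given by the Sturmian sequence $w^{\gamma(r),0}$, started at the beginning of an arc of mode $1$. The numbers $s'$ and $s'''$ are constant up to $O(\eps)$. So any $2K$ consecutive arcs last as long as $K$ consecutive laps, up to $O(\eps)$. Every arc lasts at least $0.3-O(\eps)$, and $\tb\geq0.3-O(\eps)$. By~\eqref{eq:disc}, any $j$ consecutive arcs therefore last at least $(j-1)\tb-O(\eps)\geq(j-2)\tb$. An interval with $N\geq1$ switching instants contains $N-1$ full arcs, so its length is at least $(N-3)\tb$. Thus the signal belongs to $\Sad(\tb,3)$.

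By~\eqref{eq:disc}, its $K$th lap ends at a time $t_K=2K\tb+O(1)$. Since $\cB+rI=\cA+r^*I$, the corresponding solution of~\eqref{eq:sys} satisfies
\[
\ln|x(t_K)|+\rho t_K=2Ka_\cA(r^*)-(r^*-\rho)t_K+O(1)=O(1).
\]
The laps have bounded durations, so (iii) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a small $\eps$. Let $\cO\subset\cO_\eps$ be the open set of tuples whose off-diagonal entries are all positive. It is nonempty. To see this, add $1.1\,\eps$ to the entries $(1,3)$ and $(2,3)$ of $\bar B_2$, add a much smaller positive number to all off-diagonal entries for $i\neq3$, and put $B_3=\frac12(B_2+\eps E)$.

Since $\gamma$ and $\hat h$ are continuous in $(\cB,r)$, the pairs $(\cB,\hat h(r))$ with $\cB\in\cO$ and $\gamma(r)$ rational form a countable union of compact sets. Its complement in $\cO\times[0.21,0.3]$ is a Borel set. It has positive measure by Step 3 and Fubini's theorem, so it contains a compact set of positive measure. Under the affine surjection $(\cB,h)\mapsto\cB-(h+\rho)I$, null sets have null preimages. So the image of this compact set has positive measure, and its elements have the required properties by Step 4.
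\end{proof}

The planar statement in Remark~\ref{rem:omin} also fails, even for a single system with only the decay rate varying.

\begin{cor}\label{cor:omin}
Let $n,m\geq3$, let $\eps$ be small enough, and let $\cA=\cB-\frac12I$ with $\cB\in\cO_\eps$. Then $\rho\mapsto\tb(\cA,\rho)$ is not definable in any o-minimal expansion of the real field.
\end{cor}
\begin{proof}
Choose a compact interval $J'\subset J$ that $\hat h$ maps onto $[0.21,0.3]$. The computation of $\tb$ in Step 4 did not use $r\in J_0$. It shows that, for $r\in J'$ and $h=\hat h(r)$, the tangent line of $a$ at $r$ is $r'\mapsto\tb(\cA,\frac12-h)(r'+h)$. Hence
\[
a(r)=\max_{0.21\leq h\leq0.3}\tb\big(\cA,\tfrac12-h\big)\,(r+h),\qquad\forall\,r\in J' .
\]
If $\tb(\cA,\cdot)$ were definable, so would be $a$ and $\hat h$ on $J'$. A definable function of one variable is $C^1$ outside a finite set~\cite[Chapter 7]{vdD}, so it maps null sets to null sets. But $J_0\cap J'$ is null, and by Step 3 its image under $\hat h$ has measure at least $0.09-O(\eps)$.
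\end{proof}

\section{Conclusions}\label{sec:concl}

Our construction needs two nearly parallel modes with different speeds, together with a third mode. We have not been able to reduce this number, and we propose the remaining case as a conjecture.

\begin{conjecture}
For every $n\geq3$, the pairs of Hurwitz $n\times n$ matrices with $a(0)>0$ and no finite certificate for $\rho=0$ form a set of positive Lebesgue measure.
\end{conjecture}

For planar Hurwitz systems, the optimization over norms proposed in~\cite{DT} reduces to a finite graph and one scalar parameter, and its value is the true threshold for arbitrary chattering bounds. With three states and three modes, any method that stops only when finitely many cycles match its upper bound fails to stop on a set of systems of positive measure. These results concern linear systems. They do not address the conjecture that closes~\cite{DT}, nor Maesumi's conjecture on the unconstrained joint spectral radius.

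\appendix

\section{Balanced Sequences and Their Averages}

The following statement collects classical results of Morse and Hedlund and of Coven and Hedlund. See~\cite[Section 2.1]{Lot}, and~\cite[Theorem 2.1]{HMST} for the dynamical formulation.

\begin{prop}\label{prop:words}
Let $X\subset\{0,1\}^\Z$ be nonempty, closed and shift invariant. Suppose there is no word $u$ such that both $0u0$ and $1u1$ occur in elements of $X$. Then there is $\gamma\in[0,1]$ such that every word of length $K$ occurring in $X$ has between $K\gamma-1$ and $K\gamma+1$ ones, and $X$ contains $w^{\gamma,\xi}$ for every $\xi$.
\end{prop}

Indeed, by~\cite[Proposition 2.1.3]{Lot} the words occurring in $X$ form a balanced set: the numbers of ones in two words of equal length differ by at most one. So all elements of $X$ have the same frequency $\gamma$, and the estimate is~\cite[Proposition 2.1.10]{Lot}. The set $X$ contains a recurrent sequence. The recurrent balanced sequences of frequency $\gamma$ form a single minimal subshift, which contains all the $w^{\gamma,\xi}$.

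The next lemma is an elementary form of the bounded remainder property of circle rotations.

\begin{lemma}\label{lem:avg}
Let $f:\{0,1\}^\Z\to[-1,1]$ depend only on $w_{-d},\dots,w_d$, and put $L=2d+2$.
\begin{enumerate}[leftmargin=*]
\item For all $\gamma$, $\xi$ and $K$, we have $\big|\sum_{k=0}^{K-1}f(w^{\gamma,\xi+k\gamma})-K\langle f\rangle_\gamma\big|\leq2L^2$.
\item The function $\gamma\mapsto\langle f\rangle_\gamma$ is $L^2$-Lipschitz on $[0,1]$. It is affine between consecutive fractions with denominators at most $2d+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\xi\mapsto f(w^{\gamma,\xi})$ is a right-continuous step function on $\R/\Z$. It can jump only at the $L$ points $-j\gamma$, $-d\leq j\leq d+1$, and its jumps sum to zero. Writing $\{\cdot\}$ for the fractional part, we get
\[
f(w^{\gamma,\xi})=\langle f\rangle_\gamma+\sum_jc_j\big(\{\xi+j\gamma\}-\{\xi\}\big),\qquad|c_j|\leq2 .
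\]
Here $-c_j$ is the jump at $-j\gamma$, counted once if several points coincide. Along an orbit of $\xi\mapsto\xi+\gamma$, the $j$th bracket telescopes to a sum of absolute value at most $|j|$. This proves Item 1.

The points $-j\gamma$ collide only when $\gamma$ is a fraction with denominator at most $2d+1$. Between two consecutive such fractions they keep their cyclic order. The $L$ intervals that they bound then carry fixed words $w_{-d}\cdots w_d$, and their lengths are affine in $\gamma$ with slopes at most $L$ in absolute value. Finally, $\langle f\rangle_\gamma$ is continuous in $\gamma$ by dominated convergence. This proves Item 2.
\end{proof}

\end{document}
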